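# Viterbi Training with a Fixed Syntax and an Open Vocabulary: Tight Hardness of Approximation and Competitiveness of the Unigram Lexicon

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a probabilistic context-free grammar can be trained in polynomial time when its syntactic rules are fixed and each of its $k$ preterminals may emit any word of an unbounded vocabulary. Giving every preterminal the unigram distribution, and fitting only the syntactic rules, comes within a factor $k$ of the optimal per-word Viterbi perplexity. We show that this factor is tight. For every $k\ge2$ and $\rho<k$, there is a fixed set of syntactic rules for which achieving ratio $\rho$ is NP-hard. This answers a question of Cohen and Smith (2010). Our main result is that the rules need not be contrived. Unless NP ⊆ SUBEXP, the same bound holds for the grammar with *all* binary rules over a sufficiently large constant number of nonterminals. Both lower bounds also apply to the marginal likelihood. The proof rests on a new quasi-random probabilistically checkable proof.

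## 1 Introduction

Unsupervised induction of a probabilistic context-free grammar (PCFG) usually starts from a few nonterminals, a few preterminals, and every rule that can be written with them (Lari and Young, 1990; Kim et al., 2019). The rule probabilities are then fitted to a corpus with a large vocabulary. The fitting is done by local search, such as EM or Viterbi EM (Spitkovsky et al., 2010).

Cohen and Smith (2010) proved that the objective of Viterbi EM is NP-hard to approximate within any factor below 2. Their reduction writes a Boolean formula into the grammar, and they asked whether hardness survives when the number of non-lexical rules is bounded. They also argued, through an approximate bound, that uniform initialization is a good choice. This leaves two questions. Is training hard for the grammars actually used in induction? And can any efficient method guarantee more than an uninformed start does?

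We answer both in terms of per-word perplexity, for grammars with $k\ge2$ preterminals and an unrestricted lexicon.

- For every fixed set of syntactic rules, the lexicon obtained by tagging uniformly yields ratio $k$ in polynomial time (Theorem 16).
- For every $\rho<k$, some fixed set of syntactic rules makes ratio $\rho$ NP-hard (Theorem 3).
- Unless NP ⊆ SUBEXP, ratio $\rho<k$ is also unattainable for the *complete* grammar, once its constant number of nonterminals is large enough in terms of $k$ and $\rho$ (Theorem 14).

The third result is the main one, and its proof gives more. Under the same assumption, two extreme kinds of corpus cannot be told apart efficiently. In the first, the words fall into $k$ classes whose sequence a PCFG predicts almost perfectly. In the second, no model with a prescribed constant number of word classes noticeably beats the unigram model, whatever its syntax. A complete grammar can exploit any regularity that a reduction leaves in the corpus, so we need a reduction that leaves essentially none.

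We fix notation in §2 and state the problem in §3. The NP-hardness result is in §4, and complete grammars are treated in §5. In §6 we turn to the marginal likelihood and to fully connected hidden Markov models (HMMs). The matching upper bound is in §7, and §8 discusses earlier work.

## 2 Background and Notation

A **skeleton** $\boldsymbol S$ consists of:

- a finite set of nonterminals, one of which is the start symbol;
- a disjoint set of $k$ preterminals, also called **tags**;
- rules $A\to BC$, where $A$ is a nonterminal and $B,C$ are nonterminals or tags.

For a vocabulary $\Sigma$, the grammar $\boldsymbol S[\Sigma]$ adds a rule $\tau\to w$ for every tag $\tau$ and every $w\in\Sigma$. We write $\boldsymbol\theta$ for its rule probabilities and $\theta_\tau(w)$ for the probability of $\tau\to w$. The **complete skeleton** $\boldsymbol S_{N,k}$ has $N$ nonterminals, $k$ tags and all possible rules.

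A corpus $x_1,\dots,x_M$ has $T$ tokens and empirical word distribution $u$. Logarithms are natural, $H$ is entropy, and $H_2$ is the binary entropy function. A model that gives the corpus the score $\mathcal L$ has perplexity $\mathcal L^{-1/T}$. Its **gain** is its per-word advantage over the unigram model:

$$\frac1T\log\mathcal L+H(u).$$

A **$K$-class model** for sentences of length $L$ has the form

$$p(w_1\cdots w_L)=\sum_{\boldsymbol\tau\in[K]^L}\pi(\boldsymbol\tau)\prod_{j=1}^L\theta_{\tau_j}(w_j),$$

where each $\theta_\tau$ is a distribution and $\pi\ge0$ has total mass at most 1. This covers PCFGs on any skeleton with $K$ tags, Chomsky normal form PCFGs with $K$ nonterminals, HMMs with $K$ states, and class-based $n$-gram models with $K$ classes (Brown et al., 1992).

Finally, $\mathrm{SUBEXP}=\bigcap_{\beta>0}\mathrm{DTIME}(2^{n^\beta})$. The assumption NP ⊄ SUBEXP follows from the exponential time hypothesis.

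## 3 Viterbi Training with a Fixed Skeleton

Each skeleton defines its own problem.

**Problem 1.** ViterbiTrain($\boldsymbol S$)

**Input:** *A vocabulary $\Sigma$ and sentences $x_1,\dots,x_M$ in the language of $\boldsymbol S[\Sigma]$.*

**Output:** *Rational parameters $\boldsymbol\theta$ and derivations $z_1,\dots,z_M$ maximizing $\prod_i p(x_i,z_i\mid\boldsymbol\theta)$.*

An algorithm has **ratio** $\rho$ if the perplexity of its output is always at most $\rho$ times the optimum. Equivalently, its gain is within $\log\rho$ of the optimum.

We call the gain of this objective the *Viterbi gain*, and the gain of $\prod_i p(x_i\mid\boldsymbol\theta)$ the *marginal gain*. The first never exceeds the second.

If $2\varepsilon<\log(k/\rho)$, an algorithm with ratio $\rho$ distinguishes optimal gain at least $\log k-\varepsilon$ from optimal gain at most $\varepsilon$. Both of our reductions produce this gap.

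## 4 Hardness for a Fixed Skeleton

Fix $k\ge2$ and $s\ge3$, and put $\ell=s^2$. Let

$$C=\{(a_i+a'_j)_{i,j\in[s]}: a,a'\in\mathbb Z_k^s\}\subset\mathbb Z_k^\ell .$$

This is a proper subgroup of size at most $k^{2s}$. Any two coordinates of a uniform element of $C$ are independent and uniform.

A *constraint* consists of distinct variables $v_1,\dots,v_\ell$ and shifts $b_1,\dots,b_\ell\in\mathbb Z_k$. An assignment $f$ satisfies it if $(b_i-f(v_i))_i\in C$. Chan (2016) proved that the following problem is NP-hard for every such pairwise independent subgroup and every $\eta>0$.

**Problem 2.** Gap-$C$

**Input:** *A multiset of constraints.*

**Output:** *"Yes" if some assignment satisfies at least a $1-\eta$ fraction of them, and "no" if every assignment satisfies at most a $|C|k^{-\ell}+\eta$ fraction.*

We take $\eta\le k^{-\ell}$ and build a skeleton and a corpus.

1. The tags are the elements of $\mathbb Z_k$.
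2. For each $c\in C$, the skeleton has one start rule followed by its own right-branching chain. The chain generates the concatenation of the blocks $(c_i,c_i+1,\dots,c_i+k-1)$ for $i=1,\dots,\ell$.
3. The words are pairs $(v,b)$ of a variable and an element of $\mathbb Z_k$.
4. Each constraint gives one sentence, the concatenation of the blocks $(v_i,b_i),(v_i,b_i+1),\dots,(v_i,b_i+k-1)$.

The skeleton depends only on $k$ and $s$. The frequency $u(v,b)$ does not depend on $b$.

**Lemma 1.** *On a "yes" instance, the optimal Viterbi gain is at least*

$$(1-\eta)\log((1-\eta)k)+\eta\log\eta-\frac{\log|C|}{k\ell}.$$

*Proof.* Let $f$ be the assignment. Make the start rules equally likely and set

$$\theta_\tau(v,b)=u(v,b)\big((1-\eta)k\,\mathbf 1[b-f(v)=\tau]+\eta\big).$$

Parse a satisfied constraint with $c=(b_i-f(v_i))_i$. Each of its tokens then has $\theta_\tau/u\ge(1-\eta)k$. Every other token has $\theta_\tau/u\ge\eta$ under any parse. □

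**Lemma 2.** *On a "no" instance, every $\boldsymbol\theta$ has marginal gain at most $\ell^{-1}\log(2|C|)$.*

*Proof.* Define

$$g_\tau=\theta_\tau/u,\qquad G(v,d)=\frac1k\sum_\tau g_\tau(v,d+\tau),\qquad Z(v)=\sum_dG(v,d).$$

The mean of $Z(v)$ over the blocks of the corpus is $k$. If some $Z(v)$ is zero, so is the likelihood. Otherwise, choose $f(v)=d$ with probability $G(v,d)/Z(v)$, independently for each $v$.

Let $x$ be the sentence of a constraint. By the inequality of arithmetic and geometric means,

$$\frac{p(x\mid\boldsymbol\theta)}{\prod_{w\in x}u(w)}\le\max_{c\in C}\prod_iG(v_i,b_i-c_i)^k\le\Big(\Pr_f[f\text{ satisfies the constraint}]\prod_iZ(v_i)\Big)^k .$$

Take logarithms, average over the constraints and divide by $k\ell$. By Jensen's inequality, the gain is at most $\ell^{-1}\log(2|C|k^{-\ell})+\log k$. □

Choosing $s$ large and then $\eta$ small gives the following.

**Theorem 3.** *For all $k\ge2$ and $\varepsilon>0$, there is a skeleton with $k$ tags for which it is NP-hard to distinguish optimal Viterbi gain at least $\log k-\varepsilon$ from optimal marginal gain at most $\varepsilon$. Hence for every $\rho<k$ there is a skeleton $\boldsymbol S$ with $k$ tags such that* ViterbiTrain($\boldsymbol S$) *has no polynomial-time algorithm of ratio $\rho$, unless P = NP.*

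## 5 Hardness for Complete Skeletons

Lemma 2 depends on the skeleton. With all rules available, a model could tag $(v,b)$ according to $v$ alone and profit from the way variables co-occur, whether or not the instance is satisfiable. We therefore need a different corpus.

Its words will be linear functionals on a space of polynomials, so that each polynomial $P$ labels a word $w$ by $w(P)$. The labels of a sentence will form a codeword of a low-rate code plus noise. Some nonzero $P$ will escape most of the noise exactly when a given formula is satisfiable.

If all functionals were words, Fourier analysis would finish the proof, but the vocabulary would be too large. We use only functionals that inspect a subspace of bounded dimension. Most of the work is to show that these subspaces give a model nothing to exploit.

### 5.1 Tools

We reduce from 3-SAT instances of size $n$. "Bounded" means bounded independently of $n$. Every $o(1)$ refers to $n\to\infty$ and is uniform in the formula and in all functions, polynomials and conditionings involved.

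Let $\mathbb F$ be the field of size $Q$, where $\log_2Q$ is the least factorial that is at least $2\log_2n$. Then $Q\ge n^2$ and $\log Q=O(\log^2n)$. Any fixed finite field of characteristic 2 is a subfield of $\mathbb F$ for large $n$. Put $\psi(a)=(-1)^{\mathrm{Tr}\,a}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

For a degree bound $D$, let $\mathcal P_m$ be the space of polynomials of degree at most $D$ on $\mathbb F^m$, and let $\mathcal P_m^*$ be its dual. We often use the Schwartz–Zippel bound: a nonzero polynomial of degree $o(Q)$ vanishes at a uniform point with probability $o(1)$.

For a function $f$ on a finite $\mathbb F_2$-space, let $\Delta_hf(x)=f(x+h)\overline{f(x)}$. The Gowers norms are defined by $\|f\|_{U^d}^{2^d}=\mathbb E\,\Delta_{h_1}\cdots\Delta_{h_d}f(x)$. They are nondecreasing in $d$, and $\|f\|_{U^1}=|\mathbb Ef|$. Repeated use of Cauchy–Schwarz gives the standard bounds (Tao and Vu, 2006, Ch. 11)

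$$\Big|\mathbb E\,f(x)\prod_{\omega\in\{0,1\}^d\setminus\{0\}}f_\omega(x+\omega\cdot h)\Big|\le\|f\|_{U^d},\tag{1}$$

$$\Big|\mathbb E\,f(h_1+\dots+h_d)\prod_{i=1}^db_i(h)\Big|\le\|f\|_{U^d},\tag{2}$$

whenever $|f_\omega|,|b_i|\le1$ and $b_i$ does not depend on $h_i$.

We also use four published theorems.

**Fact A** (Austrin and Khot, 2014; §3.2 of the arXiv version). There are a constant $\gamma_0\in(1,4)$ and a deterministic polynomial-time map from formulas to nonzero binary linear codes with the following property. The relative distance is at most $1/4$ if the formula is satisfiable, and at least $\gamma_0/4$ otherwise.

**Fact B** (Harsha et al., 2024, Theorem 1.5, strengthening Arora and Sudan, 2003). Fix $D$. Let $g:\mathbb F^m\to\mathbb F$, and assign to each line a polynomial of degree at most $D$ on it. Suppose that $g$ agrees with the assigned polynomial at a random point of a random line with probability $\sigma$. Then $g$ agrees with some $P\in\mathcal P_m$ on at least a $\sigma-o(1)$ fraction of $\mathbb F^m$.

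**Fact C** (Tao and Ziegler, 2012). For all $d\ge1$ and $\varepsilon>0$ there is $c>0$ such that the following holds on every finite $\mathbb F_2$-space. If $|f|\le1$ and $\|f\|_{U^{d+1}}\ge\varepsilon$, then $|\langle f,\varphi\rangle|\ge c$ for some $\varphi$ with $|\varphi|\equiv1$ and $\Delta_{h_1}\cdots\Delta_{h_{d+1}}\varphi\equiv1$.

**Fact D** (Lovett, 2019). For a $d$-linear form $\Theta$ over $\mathbb F_2$, let $\operatorname{bias}\Theta=\mathbb E(-1)^{\Theta(h_1,\dots,h_d)}$. Then $\operatorname{bias}(\Theta+\Theta')\ge\operatorname{bias}\Theta\cdot\operatorname{bias}\Theta'$.

### 5.2 Encoding a Formula as Noise

**Lemma 4.** *Let $\delta,\eta,\beta\in(0,\frac12]$. There are constants $h$ and*

$$D=O\big(\beta^{-1}\log(\eta^{-1}\log\delta^{-1})\big)$$

*such that every sufficiently large formula yields $m=O(n^{\beta/2})$ and a random functional $\nu\in\mathcal P_m^*$ with these properties.*

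1. *The functional $\nu$ is a linear combination of $h$ point evaluations. It is computed in polynomial time from a uniform element of a set of size $Q^{O(m)}$.*
2. *If the formula is satisfiable, then $\Pr[\nu(P)\ne0]\le\eta$ for some $P\neq0$.*
3. *If it is not, then $|\mathbb E\,\psi(\nu(P))|\le\delta$ for every $P\ne0$.*

*Proof.* Let $j$ be the least integer with $\gamma:=\gamma_0^j\ge(1+\log\delta^{-1})/\eta$. Take the $j$th tensor power of the code in Fact A and extend its scalars to $\mathbb F$. Tensoring multiplies distances and extension preserves them. So the relative distance is at most $4^{-j}$ in the satisfiable case and at least $\gamma4^{-j}$ otherwise.

Choose $S\subset\mathbb F$ of size $m_0=\lceil n^{\beta/2}\rceil$. Pad the code with zeros so that its coordinates are indexed by $I=S^d$, where $d=O(j/\beta)$. Fix $a_0\in I$. Let $A\in\mathbb F^{I\times I}$ have all ones in row $a_0$, and let its other rows form a parity-check matrix of the padded code. A tilde denotes the interpolating polynomial with individual degrees below $m_0$.

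Take $D=2d$ blocks of $2m_0$ variables each, so that $m=4dm_0$. Polynomials $P$ that are linear in each block correspond bijectively to polynomials $Y(y,y')$ on $\mathbb F^d\times\mathbb F^d$ with individual degrees below $2m_0$. The correspondence substitutes $(1,t,\dots,t^{2m_0-1})$ for the block belonging to the variable $t$. Applying one linear functional to each variable of $Y$ amounts to a single evaluation of $P$.

Put $x_b=Y(a_0,b)$ for $b\in I$. Consider the following tests, in which all free arguments are uniform.

- (a) For each block, $P(\dots,\lambda v+v',\dots)-\lambda P(\dots,v,\dots)-P(\dots,v',\dots)$.
- (b) $Y(y,y')-\tilde A(y,y')\,\tilde x(y')$.
- (c) $\sum_{b\in I}Y(y,b)-\widetilde{\mathbf 1_{a_0}}(y)\sum_{b\in I}Y(a_0,b)$.
- (d) $x_b$, for each of $R=\lceil4^j\gamma^{-1}\log\delta^{-1}\rceil$ independent unpadded coordinates $b$.

Each test is a combination of at most three evaluations of $P$, and this expression defines it on all of $\mathcal P_m$. Let $\nu$ be a uniformly random linear combination of the tests. Then $\mathbb E\,\psi(\nu(P))$ is the probability that all tests vanish.

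In the satisfiable case, take a nonzero codeword $x$ of least weight and set $Y=\tilde A\tilde x$. Tests (a)–(c) always vanish. Some test in (d) is nonzero with probability at most $R4^{-j}\le(1+\log\delta^{-1})/\gamma\le\eta$.

In the unsatisfiable case, let $P\ne0$. If $P$ is not linear in some block, test (a) for that block vanishes with probability $o(1)$. If $P$ is linear in every block but $Y\ne\tilde A\tilde x$, the same holds for (b). Otherwise $x\ne0$, and (c) is the interpolant of the parity checks of $x$. It vanishes with probability $o(1)$ unless $x$ is a codeword. If $x$ is a codeword, all tests in (d) vanish with probability at most $(1-\gamma4^{-j})^R\le\delta$. □

### 5.3 The Corpus

Fix $s\ge2$, and arrange $L=s^2$ sentence positions in an $s\times s$ grid. Fix a power of two $q\ge2L$ and distinct elements $t_1,\dots,t_L,t'_1,\dots,t'_L$ of $\mathbb F_q\subset\mathbb F$. Put $r=1+L^2h$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb F^r$. It matters that $D$ does not depend on $s$ or $q$.

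A **frame** is a matrix $X\in\mathbb F^{m\times r}$. A frame and a functional $c\in\mathcal P_r^*$ define the **word**

$$[X,c]\in\mathcal P_m^*,\qquad[X,c](P)=c(P\circ X).$$

The word is the functional itself, so different pairs may give the same word. A random sentence is drawn as follows.

1. Draw independent copies $\nu_1,\dots,\nu_L$ of $\nu$. Invert the Cauchy matrix $\big(1/(t_j-t'_{j'})\big)$ to obtain $b_i\in\mathbb F$, $y_i\in\mathbb F^m$ and $p_i\in\{t'_1,\dots,t'_L\}$, for $2\le i\le r$, such that
$$\nu_j(P)=\sum_{i=2}^r\frac{b_i\,P(y_i)}{t_j-p_i}\qquad\text{for all }j\text{ and }P.$$
We call the outcome of this step *the noise*.
2. Draw independent curves $\xi_1,\dots,\xi_r:\mathbb F\to\mathbb F^m$ of degree at most 2, uniformly subject to $\xi_i(p_i)=y_i$ for $i\ge2$. Let $X_j$ have columns $\xi_1(t_j),\dots,\xi_r(t_j)$.
3. For each grid row $a$, draw a uniform polynomial $U_a(t)$ of degree at most $2D$ with coefficients in $\mathcal P_r^*$. For each grid column $b$, draw a uniform $V_b\in\mathcal P_r^*$.
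4. For the position $j$ in row $a$ and column $b$, output $w_j=[X_j,c_j]$, where
$$c_j=c_j^0+U_a(t_j)+V_b,\qquad c_j^0(\alpha)=\sum_{i=2}^r\frac{b_i\,\alpha(e_i)}{t_j-p_i}.$$

The corpus has one sentence for each of the equally likely outcomes. It can be written down deterministically in time $Q^{O(m)}\le2^{O(n^\beta)}$.

**Lemma 5.**

1. *Given the noise, each pair $(X_j,c_j)$ is uniform. In particular, each $w_j$ has distribution $u$.*
2. *For $P\ne0$ and $w\sim u$, the value $w(P)$ is within $o(1)$ of uniform in total variation.*
3. *For each outcome there are $G_l\in\mathcal P_m^*$, not depending on $j$, such that*
$$c_j^0(P\circ X_j)=\nu_j(P)+\sum_{l<2D}t_j^l\,G_l(P).\tag{3}$$

*Proof.* The frame $X_j$ is uniform because $t_j\ne p_i$, and $V_b$ makes $c_j$ uniform given $X_j$. If $P\ne0$, then $P\circ X\ne0$ with probability $1-o(1)$, and in that case $c(P\circ X)$ is uniform. Finally,

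$$c_j^0(P\circ X_j)-\nu_j(P)=\sum_{i\ge2}b_i\,\frac{P(\xi_i(t_j))-P(\xi_i(p_i))}{t_j-p_i}.$$

Each quotient is a polynomial in $t_j$ of degree below $2D$ whose coefficients are linear in $P$. □

**Lemma 6.** *Let $2\le k\le q$ and $N\ge k^{L-1}$. If the formula is satisfiable, the optimal Viterbi gain of $\boldsymbol S_{N,k}$ is at least*

$$\log k-\frac kq-\frac{8D\log q}{s}-H_2(\eta)-\eta\log k-o(1).\tag{4}$$

*Proof.* Take $P$ from Lemma 4. Partition $\mathbb F_q$ into $k$ parts of size at most $\lceil q/k\rceil$, and tag $w$ by the part containing $\mathrm{Tr}_{\mathbb F/\mathbb F_q}w(P)$. By Lemma 5, each tag has probability at most $1/k+1/q+o(1)$. So $H(\tau_1)\ge\log k-k/q-o(1)$.

By Eq. 3, $w_j(P)-\nu_j(P)$ is a sum of two polynomials evaluated at $t_j$. One has degree at most $4D$ and is shared by the row of $j$. The other has degree at most $2D$ and is shared by its column. Since $t_j\in\mathbb F_q$, the trace acts only on their coefficients. The traces of $w_j(P)-\nu_j(P)$ therefore form one of at most $q^{8Ds}$ sequences. This sequence predicts each $\tau_j$ with error probability at most $\eta$. By Fano's inequality,

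$$H(\tau_1,\dots,\tau_L)\le8Ds\log q+L\big(H_2(\eta)+\eta\log k\big).$$

Let $\theta_\tau$ be $u$ conditioned on the tag $\tau$. Use one nonterminal for each tag prefix of length at most $L-2$. Right-branching rules then generate the tag sequence with exactly its distribution in the corpus. The resulting Viterbi gain is $H(\tau_1)-H(\tau_1,\dots,\tau_L)/L$. □

### 5.4 The Frames Look Independent

Any three frames of a sentence determine all the others. However, a word does not reveal the basis of its frame, and we now show that this hides the dependence.

**Lemma 7.** *Fix $d\ge1$. Let $W$ be a finite $\mathbb F$-space, and let $f:W\to[-1,1]$ have mean zero and satisfy $f(\lambda x)=f(x)$ for all $\lambda\in\mathbb F^\times$. Then $\|f\|_{U^d}=o(1)$.*

*Proof.* The case $d=1$ is trivial. Assume the claim for $d$, and suppose that $\|f\|_{U^{d+1}}\ge\varepsilon$ for arbitrarily large $n$. Take $c$ and $\varphi$ from Fact C.

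The derivative $\Delta_{h_1}\cdots\Delta_{h_d}\varphi(x)$ does not depend on $x$ and is multiplicative in each $h_i$. It therefore equals $(-1)^{\Theta(h_1,\dots,h_d)}$ for a $d$-linear form $\Theta$ over $\mathbb F_2$. Write $\varphi_\lambda(x)=\varphi(\lambda x)$ and $\Theta_\lambda(h)=\Theta(\lambda h_1,\dots,\lambda h_d)$.

Fix a prime $a>\max(d,2/c^2)$, and let $E\subset\mathbb F$ be the subfield of size $2^a$. By invariance, $\langle f,\varphi_\lambda\rangle=\langle f,\varphi\rangle$ for $\lambda\neq0$. Hence

$$c^2\le\big\|\mathbb E_{\lambda\in E^\times}\varphi_\lambda\big\|_2^2\le\mathbb E_{\lambda\in E^\times}|\langle\varphi_\lambda,\varphi\rangle|.$$

So the set $B=\{\lambda\in E^\times:|\langle\varphi_\lambda,\varphi\rangle|\ge c^2/2\}$ has density at least $c^2/2>1/a$. Every prime factor of $2^a-1$ is congruent to 1 modulo $a$, so every proper subgroup of $E^\times$ has index greater than $a$. Thus $B$ generates $E^\times$.

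For $\lambda\in B$,

$$\operatorname{bias}(\Theta_\lambda+\Theta)=\|\varphi_\lambda\overline\varphi\|_{U^d}^{2^d}\ge(c^2/2)^{2^d}.$$

We have $\Theta_{\lambda\mu}+\Theta=(\Theta_\lambda+\Theta)_\mu+(\Theta_\mu+\Theta)$, and dilation preserves bias. Every element of $E^\times$ is a product of fewer than $2^a$ elements of $B$. By Fact D, $\operatorname{bias}(\Theta_\lambda+\Theta)$ is therefore bounded below by a positive constant for all $\lambda\in E^\times$.

For fixed $h$, the map $\lambda\mapsto\Theta_\lambda(h)$ is a polynomial of degree at most $d<a$ on $E\cong\mathbb F_2^a$. It therefore sums to zero over $E$, and it vanishes at 0. Since $|E^\times|$ is odd,

$$\Theta=\sum_{\lambda\in E^\times}(\Theta_\lambda+\Theta).$$

By Fact D again, $\operatorname{bias}\Theta\ge c'$ for a constant $c'>0$.

Apply Eq. 1 with $f_\omega=\varphi$ for odd $|\omega|$ and $f_\omega=\overline\varphi$ for even $|\omega|$. The product over $\omega\ne0$ equals $\varphi(x)(-1)^{\Theta(h)}$. As $f$ is real, we get $\|f\|_{U^d}\ge cc'$. This contradicts the claim for $d$. □

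**Lemma 8.** *Condition on the noise, and let $f_1,\dots,f_L$ be bounded real functions of a frame. If each is invariant under scaling the frame by $\mathbb F^\times$, then*

$$\mathbb E\prod_jf_j(X_j)=\prod_j\mathbb Ef_j(X_j)+o(1).$$

*If each is instead invariant under scaling columns $2,\dots,r$ by a common element of $\mathbb F^\times$, the same holds conditionally on $\xi_1$.*

*Proof.* Fix $j$. For each $j'\ne j$ and each curve $\xi_i$ not conditioned on, add to $\xi_i(t)$ the term

$$h_{j',i}\,\frac{(t-t_{j'})(t-p_i)}{(t_j-t_{j'})(t_j-p_i)},$$

where the $h_{j',i}\in\mathbb F^m$ are independent and uniform. For $i=1$, omit the factors involving $p_i$. This preserves the distribution of the curves.

The matrix $h_{j'}=(h_{j',i})_i$ has no effect on $X_{j'}$, while the unconditioned columns of $X_j$ move by $\sum_{j'}h_{j'}$. By Eq. 2, replacing $f_j$ by its mean changes the expectation by at most $\|f_j-\mathbb Ef_j\|_{U^{L-1}}$, taken over those columns. This is $o(1)$ by Lemma 7. Repeat for each $j$. □

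We can now compute the correlations of the functions $\chi_P(w)=\psi(w(P))$. Call a tuple $(\alpha_j)_{j\le L}$ in an $\mathbb F$-space **balanced** if

- $\sum_jt_j^l\alpha_j=0$ over each grid row, for all $0\le l\le2D$, and
- $\sum_j\alpha_j=0$ over each grid column.

For $\alpha_j\in\mathcal P_r$, averaging over step 3 of the construction gives

$$\mathbb E_{U,V}\prod_j\psi(c_j(\alpha_j))=\mathbf 1[(\alpha_j)\text{ is balanced}]\prod_j\psi(c_j^0(\alpha_j)).\tag{5}$$

Let $\mathcal B\subset\mathcal P_m^L$ consist of the tuples $(P_j)$ for which $(P_j(\xi(t_j)))_j$ is balanced for every curve $\xi$ of degree at most 2. This is a subspace. Constant curves show that its members are themselves balanced. In particular, none of them has exactly one nonzero entry.

**Lemma 9.** *Condition on the noise. Let the $f_j$ be bounded real functions with $f_j(Xg)=f_j(X)$ for all $g\in\mathrm{GL}_r(\mathbb F)$. For all $P_1,\dots,P_L\in\mathcal P_m$,*

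$$\mathbb E\prod_jf_j(X_j)\chi_{P_j}(w_j)=\mathbf 1[(P_j)\in\mathcal B]\prod_j\psi(\nu_j(P_j))\,\mathbb Ef_j+o(1).$$

*Proof.* Use Eq. 5 with $\alpha_j=P_j\circ X_j$.

Suppose that $(P_j)\notin\mathcal B$. Then one of the balance equations, evaluated at $e_1$, is a nonzero polynomial of degree at most $D$ in the coefficients of $\xi_1$. It holds with probability $o(1)$.

Suppose that $(P_j)\in\mathcal B$. Then $(\alpha_j)$ is always balanced, because every linear combination of the $\xi_i$ is a curve of degree at most 2. Also $\sum_jt_j^lP_j=0$ for $l<2D$, so Eq. 3 gives $\sum_jc_j^0(\alpha_j)=\sum_j\nu_j(P_j)$. Lemma 8 completes the proof. □

### 5.5 All Dependence Comes from Polynomials

A **list system** assigns to each frame $X$ a set $\Lambda(X)\subset\mathcal P_r$, in such a way that $\Lambda(Xg)=\Lambda(X)\circ g$ for all $g\in\mathrm{GL}_r(\mathbb F)$.

**Lemma 10.** *Fix $J$ and $\zeta>0$. For every list system with $|\Lambda(X)|\le J$, there is a set $\mathcal G\subset\mathcal P_m$, of size bounded in terms of $J$, $L$ and $\zeta$, with the following property. Given any noise, except with probability $\zeta+o(1)$, every balanced tuple with all $\alpha_j\in\Lambda(X_j)$ has all $\alpha_j\in\mathcal G\circ X_j$.*

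*Proof.* Put $\sigma=\zeta/(2LJ^s)$ and

$$\mathcal G=\{P:\Pr_X[P\circ X\in\Lambda(X)]\ge\sigma^2/(2J)\}.$$

Two distinct polynomials have the same restriction to a uniform frame with probability $o(1)$. Since the lists have size at most $J$, it follows that $|\mathcal G|\le2J^2/\sigma^2$ for large $n$. The sets $\Lambda'(X)=\Lambda(X)\setminus(\mathcal G\circ X)$ again form a list system.

We claim that for large $n$, every function $f:\mathbb F^m\to\mathbb F$ satisfies

$$\Pr_X[\exists\alpha\in\Lambda'(X):\alpha(e_1)=f(Xe_1)]<2\sigma.\tag{6}$$

By the definition of a list system, this probability is unchanged when $e_1$ is replaced by any nonzero vector.

Suppose that Eq. 6 fails. Call $y\in\mathbb F^m$ *good* if the event has probability at least $\sigma$ given $Xe_1=y$. At every other point, redefine $f(y)$ to be the $(D+1)$st power of the first coordinate of $y$. The event still has probability at least $\sigma$.

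Choose a uniform $X$, a uniform $\alpha\in\Lambda'(X)$ (zero if the list is empty), and uniform linearly independent $v,v'\in\mathbb F^r$. Apart from an event of probability $o(1)$, the map $\lambda\mapsto X(v+\lambda v')$ parametrizes a uniform line. At a uniform $\lambda$, the polynomial $\alpha(v+\lambda v')$ agrees with $f$ with probability at least $\sigma/J$.

Assign to each line its best polynomial and apply Fact B. Some $P\in\mathcal P_m$ agrees with $f$ on at least a $\sigma/J-o(1)$ fraction of the points. Points that are not good contribute only $o(1)$ to this fraction, because $P$ has degree at most $D$. Hence

$$\Pr_X[\exists\alpha\in\Lambda'(X):\alpha(e_1)=P(Xe_1)]\ge\sigma^2/J-o(1).$$

Replace $e_1$ by a uniform nonzero $v$. Any $\alpha\ne P\circ X$ agrees with $P\circ X$ at $v$ with probability $o(1)$. So $P\circ X\in\Lambda'(X)$ with probability at least $\sigma^2/J-o(1)$. This puts $P$ in $\mathcal G$, and then $P\circ X$ never lies in $\Lambda'(X)$. The contradiction proves Eq. 6.

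Now fix a position $i$. Put $\Lambda_i=\Lambda'$, and put $\Lambda_j=\Lambda$ for the other positions $j$ in its row. Let $Z$ count the tuples $\alpha_j\in\Lambda_j(X_j)$, indexed by that row, with $\sum_j\alpha_j(e_1)=0$. Then

$$Z=\mathbb E_{\lambda\in\mathbb F}\prod_j\ \sum_{\alpha\in\Lambda_j(X_j)}\psi(\lambda\,\alpha(e_1)).$$

Each factor is bounded by $J$ and is invariant under scaling columns $2,\dots,r$. By Lemma 8, $\mathbb EZ$ changes by $o(1)$ if the frames are made independent given their first columns.

Let $f(y)$ be a value most likely to occur in $\{\alpha(e_1):\alpha\in\Lambda'(X)\}$ given $Xe_1=y$. There are at most $J^{s-1}$ choices of the $\alpha_j$ with $j\ne i$, and each prescribes $\alpha_i(e_1)$. For conditionally independent frames, Eq. 6 with this $f$ therefore gives $\mathbb EZ\le2\sigma J^s=\zeta/L$.

A balanced tuple from the lists with $\alpha_i\notin\mathcal G\circ X_i$ forces $Z\ge1$. A union bound over $i$ finishes the proof. □

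For a function $F$ of a word, write $\widehat F(P)=\mathbb E_{w\sim u}F(w)\chi_P(w)$.

**Lemma 11.** *For every $\zeta>0$ there is a constant $\sigma>0$ with the following property. Let $F_1,\dots,F_L$ map words to $[-1,1]$, and suppose that $\max_P|\widehat F_i(P)|\le\sigma$ for some $i$. Then $|\mathbb E\prod_jF_j(w_j)|\le\zeta+o(1)$.*

*Proof.* Condition on the noise. For each frame, take the Fourier expansion in $c$:

$$F_j([X,c])=\sum_{\alpha\in\mathcal P_r}F_j^X(\alpha)\,\psi(c(\alpha)).$$

Because $F_j$ depends only on the word, $F_j^{Xg}(\alpha\circ g)=F_j^X(\alpha)$ for $g\in\mathrm{GL}_r(\mathbb F)$. Also $\mathbb E_XF_j^X(P\circ X)=\widehat F_j(P)$.

*Step 1: truncation.* Put $\sigma_1=\zeta/(4L)$. For $j\ne i$, let $A_j(X)$ be the additive group generated by $\{\alpha:|F_j^X(\alpha)|\ge\sigma_1\}$. By Parseval's identity, $|A_j(X)|\le J_1:=2^{1/\sigma_1^2}$. For one $j\neq i$ at a time, delete the terms outside $A_j(X)$ from the expansion. The result is an average of translates in $c$, so it remains bounded by 1.

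To bound the cost of one deletion, fix all randomness except two elements. These are the constant coefficient $U$ for the row of $j$, and the element $V$ for its column. Every other position depends on at most one of them. The change thus has the form

$$\mathbb E_{U,V}\,f(U+V)\,b(U)\,b'(V),$$

where $|b|,|b'|\le1$ and all Fourier coefficients of $f$ are at most $\sigma_1$ in absolute value. By Parseval and Cauchy–Schwarz, it is at most $\sigma_1$ in absolute value. The deletions together cost at most $\zeta/4$.

By Eq. 5, the expectation is now

$$\mathbb E\sum_{(\alpha_j)}\ \prod_jF_j^{X_j}(\alpha_j)\,\psi(c_j^0(\alpha_j)),\tag{7}$$

where the sum is over balanced tuples with $\alpha_j\in A_j(X_j)$ for $j\ne i$. The other entries determine $\alpha_i$. So there are at most $J_1^L$ terms, each bounded by 1.

*Step 2: terms that do not come from $\mathcal G$.* Put $\sigma_2=\zeta/(4J_1^L)$. Apply Lemma 10 with error $\sigma_2$ to the list system

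$$\Lambda(X)=\{\alpha:|F_i^X(\alpha)|\ge\sigma_2\}\cup\bigcup_{j\ne i}A_j(X),$$

whose lists have bounded size. We obtain a set $\mathcal G$ of size at most a constant $J_2$.

Consider a term of Eq. 7 in which some $\alpha_j\notin\mathcal G\circ X_j$. Either $|F_i^{X_i}(\alpha_i)|<\sigma_2$, or the exceptional event of Lemma 10 occurs. All such terms together contribute at most $\zeta/2+o(1)$.

*Step 3: the remaining terms.* With probability $1-o(1)$, restriction to each $X_j$ is injective on $\mathcal G$. By Eq. 5, the remaining terms therefore contribute

$$\sum_{(P_j)\in\mathcal G^L}\mathbb E\prod_jf_j(X_j)\chi_{P_j}(w_j)+o(1).$$

Here $f_i(X)=F_i^X(P_i\circ X)$, and $f_j(X)=F_j^X(P_j\circ X)\,\mathbf 1[P_j\circ X\in A_j(X)]$ for $j\ne i$. These functions are $\mathrm{GL}_r$-invariant and bounded by 1, and $\mathbb Ef_i=\widehat F_i(P_i)$. By Lemma 9, each summand is at most $\sigma+o(1)$ in absolute value. Take $\sigma=\zeta/(4J_2^L)$. □

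### 5.6 Bounding the Likelihood

Call a random sequence $(\kappa_1,\dots,\kappa_L)$ **$\delta$-loose** if there is a random variable $\omega$ such that the $\kappa_j$ are independent given $\omega$, and

$$\operatorname{Var}\,\mathbb E[f(\kappa_j)\mid\omega]\le\delta^2\,\mathbb Ef(\kappa_j)^2$$

for every $j$ and every real function $f$.

**Lemma 12.** *Suppose that the formula is unsatisfiable, and let $\kappa$ color the words with a bounded number of colors. Then $(\kappa(w_1),\dots,\kappa(w_L))$ is within $o(1)$ in total variation of a $\delta$-loose sequence.*

*Proof.* Fix $\zeta>0$ and take $\sigma$ from Lemma 11. Let $F_a$ be the indicator of the color $a$. By Lemma 5, $\mathbb E\chi_P\chi_{P'}=o(1)$ for $P\ne P'$. So at most $4/\sigma^2+1$ polynomials have $|\widehat F_a(P)|\ge\sigma/2$, once $n$ is large. Over all colors, these polynomials generate an additive group $A\subset\mathcal P_m$ of bounded size.

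Let $\Omega$ be the character group of $A$. Each functional $w$ defines an element $\bar w\in\Omega$ by $\bar w(P)=\psi(w(P))$. Under $u$, this element is within $o(1)$ of uniform. Let $\Gamma(a\mid\bar w)$ be the conditional probability of the color $a$ given $\bar w$.

The function $F_a(w)-\Gamma(a\mid\bar w)$ has coefficient zero at each $P\in A$. At each $P\notin A$, its coefficient is at most $\sigma/2+o(1)$ in absolute value, because $\Gamma(a\mid\bar w)$ is a bounded combination of the $\chi_{P'}$ with $P'\in A$. Apply Lemma 11 at one position after another. It shows that drawing the colors independently from $\Gamma(\cdot\mid\bar w_j)$ changes the probability of each color sequence by at most $L\zeta+o(1)$.

Let $\omega=(\omega_1,\dots,\omega_L)$ be uniform on the annihilator of $\mathcal B\cap A^L$ in $\Omega^L$, independently of the noise. Each $\omega_j$ is uniform, since no member of $\mathcal B$ has exactly one nonzero entry. Apply Lemma 9 with all $f_j=1$ and average over the noise. The Fourier coefficients of $(\bar w_j)_j$ and $(\omega_j\bar\nu_j)_j$ then differ by $o(1)$. As $\Omega^L$ has bounded size, the two distributions are within $o(1)$.

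Draw each $\kappa_j$ independently from $\Gamma(\cdot\mid\omega_j\bar\nu_j)$. These colors are independent given $\omega$. Convolution with $\bar\nu_j$ multiplies the Fourier coefficient at $P\in A$ by $\mathbb E\,\psi(\nu(P))$. By Lemma 4, this factor is at most $\delta$ in absolute value for $P\ne0$. Parseval's identity and Jensen's inequality now give the variance bound, so $(\kappa_j)$ is $\delta$-loose. Since $\zeta$ was arbitrary, the lemma follows. □

**Lemma 13.** *Fix $K$ and $\varepsilon\in(0,1]$, and let $\delta=\varepsilon^2/(16K)$. If the formula is unsatisfiable and $n$ is large, every $K$-class model has gain at most $\varepsilon$.*

*Proof.* We may assume that $\pi$ has mass 1. Define

$$g_\tau=\theta_\tau/u,\qquad B=4K/\varepsilon,\qquad Z(w)=\max\big(1,\max_\tau g_\tau(w)/B\big).$$

Since $\mathbb E_ug_\tau\le1$, we have $\mathbb E_u\log Z\le K/B=\varepsilon/4$.

Let $\kappa^\tau(w)$ be the least positive multiple of $\varepsilon/4$ that is at least $g_\tau(w)/Z(w)$. Then $\kappa^\tau\in[\varepsilon/4,2B]$ and $\mathbb E_u\kappa^\tau\le1+\varepsilon/4$. The gain is at most

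$$\frac\varepsilon4+\frac1L\,\mathbb E\log\sum_{\boldsymbol\tau}\pi(\boldsymbol\tau)\prod_j\kappa^{\tau_j}(w_j).\tag{8}$$

The vector $\kappa(w)=(\kappa^\tau(w))_\tau$ is a coloring with a bounded number of colors. The logarithm in Eq. 8 is a bounded function of the color sequence. By Lemma 12, we may replace the colors by a $\delta$-loose sequence $(\kappa_j)$ at a cost of $o(1)$.

Put $Y_j^\tau=\mathbb E[\kappa_j^\tau\mid\omega]$. Jensen's inequality and conditional independence bound the expectation in Eq. 8 by

$$\mathbb E\log\sum_{\boldsymbol\tau}\pi(\boldsymbol\tau)\prod_jY_j^{\tau_j}\le\sum_j\log\mathbb E\max_\tau Y_j^\tau .$$

Each $Y_j^\tau$ has mean at most $1+\varepsilon/4+o(1)$ and variance at most $4B\delta^2$. Therefore

$$\mathbb E\max_\tau Y_j^\tau\le1+\frac\varepsilon4+2\delta\sqrt{KB}+o(1)\le1+\frac\varepsilon2+o(1).$$

The gain is thus at most $3\varepsilon/4+o(1)$. □

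**Theorem 14.** *For all integers $K\ge k\ge2$ and all $\varepsilon,\beta\in(0,\frac12]$, there are a constant $N_0$ and a deterministic reduction, running in time $2^{O(n^\beta)}$, that maps every sufficiently large 3-SAT formula to a corpus with these properties.*

- *If the formula is satisfiable, $\boldsymbol S_{N,k}$ attains Viterbi gain at least $\log k-\varepsilon$ for every $N\ge N_0$.*
- *If it is not, every $K$-class model has gain at most $\varepsilon$.*

*Consequently, unless NP ⊆ SUBEXP, for every $\rho<k$ and every sufficiently large constant $N$,* ViterbiTrain($\boldsymbol S_{N,k}$) *has no polynomial-time algorithm of ratio $\rho$.*

*Proof.* Take $\delta$ from Lemma 13, and choose $\eta$ with $H_2(\eta)+\eta\log k\le\varepsilon/3$. Lemma 4 now fixes $D$. Let $q$ be the least power of two that is at least $2s^2$, and choose $s$ so large that $k/q+8D(\log q)/s\le\varepsilon/3$. Lemmas 6 and 13 give the two cases, with $N_0=k^{L-1}$.

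If NP ⊄ SUBEXP, there is a $\beta$ for which 3-SAT has no algorithm running in time $2^{O(n^\beta)}$. Use this $\beta$, with $K=k$ and $2\varepsilon<\log(k/\rho)$. □

## 6 Extensions of the Hardness Results

In Theorems 3 and 14, the lower bound is on the Viterbi gain and the upper bound is on the marginal gain. Both theorems therefore hold, under their respective assumptions, for the objective of ordinary EM.

Theorem 14 also covers learners with more classes than the model they compete with. Fix $K$, take $N$ large enough, and assume NP ⊄ SUBEXP. Then no polynomial-time learner that returns an efficiently evaluable $K$-class model can guarantee gain $2\varepsilon$, even when $\boldsymbol S_{N,k}$ attains $\log k-\varepsilon$.

The same construction applies when one number bounds both the classes and the syntactic states.

**Theorem 15.** *Assume NP ⊄ SUBEXP. There is $c>0$ such that, for every sufficiently large constant $K$, no polynomial-time algorithm trains the fully connected $K$-state HMM over an unbounded vocabulary with ratio $K^{c/(\log\log K)^2}$. The same holds for the Chomsky normal form grammar with $K$ nonterminals and all rules. Both statements hold for the Viterbi objective and for the marginal objective.*

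*Proof.* Fix $\beta$ as in the previous proof. Take $\varepsilon=1$, $\delta=1/(16K)$ and $\eta=1/8$, so that $D=O(\log\log K)$. Put $s=64D$ and $L=s^2$. Let $k=q$ be the largest power of two with $2k^L\le K$. Then $\log k=\Omega(\log K/(\log\log K)^2)$, and $q\ge2L$ for large $K$.

The model in Lemma 6 uses at most $2k^L$ symbols. It is also an HMM with at most $2k^L$ states: the states are the nonempty tag prefixes, and each emits according to its last tag. By Eq. 4, a satisfiable formula gives Viterbi gain at least $\frac34\log k-2$. By Lemma 13, an unsatisfiable one gives marginal gain at most 1. Any ratio below $e^{-3}k^{3/4}$ would separate the two cases. □

## 7 Uniform Initialization of the Lexicon

Suppose that each token is tagged uniformly at random and the expected counts are normalized. Every tag then emits the unigram distribution $u$. For a complete skeleton, this is the lexical part of Cohen and Smith's UniformInit, with expected counts in place of sampled ones. We keep this lexicon but, unlike UniformInit, optimize the probabilities of the skeleton rules.

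**Theorem 16.** *Let $\boldsymbol S$ be a fixed skeleton with $k$ tags and $R$ rules. A solution of* ViterbiTrain($\boldsymbol S$) *with ratio $k$, in which every tag emits $u$, can be found in polynomial time. For the marginal likelihood, the same holds with ratio $ke^{R/T}$.*

*Proof.* Given $\boldsymbol\theta$, let $\boldsymbol\theta^u$ replace each $\theta_\tau$ by $u$, and let $\bar\theta=\frac1k\sum_\tau\theta_\tau$. Since $\theta_\tau\le k\bar\theta$, every derivation $z$ of a corpus sentence $x$ satisfies

$$p(x,z\mid\boldsymbol\theta)\le p(x,z\mid\boldsymbol\theta^u)\prod_{w\in x}\frac{k\,\bar\theta(w)}{u(w)}.$$

The last product does not depend on $z$. Over the whole corpus it equals $k^Te^{-T\,\mathrm{KL}(u\|\bar\theta)}\le k^T$. Fixing the lexicon thus costs at most a factor $k$ per word under either objective.

With the lexicon fixed, the Viterbi objective depends on the derivations only through the counts of the $R$ skeleton rules. There are at most $(T+1)^R$ count vectors. Run CKY, keeping one derivation for each span, nonterminal and count vector. Then combine the sentences one at a time in the same way. This lists all attainable vectors in polynomial time. Relative frequencies are optimal for each vector, and we return the best.

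For the marginal likelihood, try all skeleton parameters obtained by normalizing integer weights in $\{0,\dots,T\}$. Rounding $T\theta_{A\to BC}$ upward and normalizing loses at most a factor $1+R/T$ per rule application. The corpus needs fewer than $T$ applications, so the total loss is at most $e^R$. □

Later iterations of Viterbi EM do not decrease its objective, so they preserve the guarantee. If P ≠ NP, Theorem 3 shows that $k$ is the least ratio achievable in polynomial time for all fixed skeletons with $k$ tags. If NP ⊄ SUBEXP, Theorem 14 shows that it is the least achievable for all complete ones.

If the vocabulary is bounded too, we can enumerate the count vectors of all rules and solve Viterbi training exactly in polynomial time. This settles the other form of Cohen and Smith's question about Viterbi training, in which the whole grammar has bounded size.

## 8 Related Work

The closest earlier results on training are those of Cohen and Smith (2010) and Abe and Warmuth (1992). The former give a gap of 2 in the likelihood of the whole corpus, for a growing grammar. The latter give a gap of $2^{T^{1-\alpha}}$, for any $\alpha>0$, for two-state probabilistic automata over a growing alphabet. Measured per word, both gaps tend to 1. Ours is $\rho^T$ for any $\rho<k$, and Theorem 16 shows that the base cannot exceed $k$. Kearns et al. (1994) and Mossel and Roch (2006) prove hardness of learning automata and HMMs with growing state spaces, from an average-case assumption about noisy parity.

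Cohen and Smith compared Viterbi training with $k$-means, where careful seeding gives a much better guarantee than uniform seeding (Arthur and Vassilvitskii, 2007). Under the assumptions above, no efficient choice of initial lexicon has that effect on worst-case perplexity. Our enumeration of count vectors is elementary and resembles exact algorithms for $k$-means with fixed parameters (Inaba et al., 1994).

Theorem 3 is a short reduction from Chan (2016). The construction in §5 descends from the quasi-random PCP of Khot (2006). From that work we take the plan of starting from the minimum distance problem and combining low-degree polynomials, curves and Hadamard codes at subexponential size.

In Khot's PCP and its later variants (Khot and Saket, 2016; Hair and Sahai, 2026), the satisfiable case provides a set of density $p$ that contains all $d$ queries with probability at best about $p^{d-1}$, against $p^d$ otherwise. This saves one symbol out of $d$. A tight bound on perplexity requires saving almost every symbol of almost every sentence, while every bounded coloring stays nearly independent in the unsatisfiable case. Lemmas 6 and 12 provide this combination, which to our knowledge is new.

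Several other ingredients are borrowed. The row-and-column pattern is the graph test of Samorodnitsky and Trevisan (2000), and Step 1 of Lemma 11 follows its analysis by Håstad and Wigderson (2003). Lemma 4 uses low-degree extensions in the manner of Babai et al. (1991). Certifying a value by dividing by $t-p$ is familiar from polynomial commitments (Kate et al., 2010). Lemma 12 uses an arithmetic regularity argument (Green, 2005). Combining multiplicative structure with an inverse theorem, as in Lemma 7, is in the spirit of Frantzikinakis and Host (2017).

## 9 Conclusion

For PCFGs with a fixed skeleton, $k$ preterminals and an open vocabulary, the unigram lexicon comes within a factor $k$ of the optimal perplexity. No smaller factor is achievable in polynomial time for all fixed skeletons unless P = NP, or for all complete skeletons unless NP ⊆ SUBEXP. Stronger general guarantees for grammar induction must therefore assume something about the corpus.

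Our skeletons grow as the ratio approaches $k$, so we have not determined the best ratio for any particular small grammar. It also remains to base Theorem 14 on P ≠ NP, and to close the gap between Theorem 15 and the factor $K$ that the unigram model achieves for HMMs.
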